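# Gentle Measurements in a Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Bene Watts and Bostanci showed that randomly ordered measurements are gentle: at every step, the squared disturbance to the state is at most a constant times the probability that some measurement has accepted. We ask whether a single order, fixed in advance and allowed to repeat measurements, can give this guarantee for every set of $m$ measurements.

We show that it can, but only at length $2^{m^{\Omega(1)}}$. More precisely, for $m^{1+\eta}\le L\le 2^m$, the best constant achieved by an order that reaches all $m$ measurements within $L$ steps is
$$\Theta_\eta\left(\frac{\log m}{\log(2\log L/\log m)}\right).$$
In particular, for every such order of polynomial length there are projective measurements that carry a state to a nearly orthogonal one while accepting with probability $O(1/\log m)$.

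We then consider the Quantum OR problem. We give an explicit fixed order that solves it with $m\,2^{O(\sqrt{\log m})}$ black-box measurements. We also prove that no fixed order matches a random one, either in length or in soundness.

## 1 Introduction

A measurement that is unlikely to accept does little damage when it rejects. This is the Gentle Measurement Lemma [14]. The analogous claim for a sequence of measurements is false. Projecting a qubit onto $m$ slowly turning lines rotates it through a right angle, although the probability that any projection fails is $O(1/m)$. This is the *Anti-Zeno Effect*. Bene Watts and Bostanci proved that a random order prevents it [2].

**Lemma** (Gentle Random Measurement Lemma, informal). *Apply $k$ independent, uniformly chosen members of a set of two-outcome projective measurements to a state $\rho$. Let $\mathrm{Accept}(k)$ be the probability that one of them accepts, and let $\rho^{(k)}$ be the state given that none does. Then*
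$$\|\rho-\rho^{(k)}\|_1\le 4\sqrt{\mathrm{Accept}(k)}.$$

Here the measurements are chosen first and the order second. We ask what happens when the order must be announced first. The order $1,2,\ldots,m$ fails, by the example above. So does a typical random order once it is frozen, since it begins with roughly $\sqrt m$ distinct measurements. A carefully designed order, however, can return to old measurements to check that the state has not drifted. How much of this checking is needed?

The question bears on the *Quantum OR* problem. Given one copy of $\rho$ and measurements $M_1,\ldots,M_m$, the task is to distinguish two cases:

1. Some $\mathrm{Tr}[M_i\rho]$ is large.
2. The sum $\sum_i\mathrm{Tr}[M_i\rho]$ is small.

Aaronson proposed measuring in random order until something accepts [1]. Harrow, Lin and Montanaro found a gap in his analysis and gave two other tests, both using coherent control over the measurements [7]. Ref. [2] then showed that random black-box measurements do work. These results leave open whether a black-box test needs its coins.

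Deterministic products of projections have long been studied in operator theory. Sakai bounded the squared displacement by the loss of squared norm for quasi-periodic orders, with a constant depending on the period [12]. Kirchheim, Kopecká and Müller treated arbitrary orders of finitely many lines [8]. Paszkiewicz, Kopecká and Müller constructed particular orders, eventually on just three projections, for which no such bound holds [9, 10, 11]. Convergence for infinitely many projections is considered in [5]. These works analyze a given class of orders or exhibit a bad one. To our knowledge the best possible order has not been studied, and bounding it requires defeating every order.

### 1.1 Results

An *order* is a word $w=w_1\cdots w_L$ over $[m]$, where $m\geq2$. It is *complete* if every letter occurs. We write $\mathrm{Accept}_w(k)$ for the probability that one of $M_{w_1},\ldots,M_{w_k}$ accepts when they are applied in sequence to $\rho$, and $\rho_w^{(k)}$ for the state when all reject.

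We call $w$ *$K$-gentle* if
$$\|\rho-\rho_w^{(k)}\|_1\le2\sqrt{K\,\mathrm{Accept}_w(k)}$$
for all projective measurements, all states, and all $k\le L$ for which $\rho_w^{(k)}$ is defined. In this normalization a random order achieves $K=4$, and it reaches every measurement in $O(m\log m)$ steps with high probability.

Set
$$\kappa(m,L)=\frac{\log m}{\log(2\log L/\log m)}.$$
Our first result constructs gentle fixed orders.

**Theorem 1** (Gentle Fixed Order Lemma).

(a) *The ruler order $1,2,1,3,1,2,1,4,\ldots$, which has length $2^m-1$ on $m$ letters, is $123$-gentle.*

(b) *For every $\eta>0$ and $m^{1+\eta}\le L\le2^m$, there is an explicit complete order of length at most $L$ that is $O_\eta(\kappa(m,L))$-gentle.*

*Both bounds also hold for non-projective measurements.*

Our main result is that no order does better.

**Theorem 2** (Every Short Order Is Anti-Zeno). *There is an absolute constant $C$ with the following property. For every complete order $w$ of length at most $L$, there are projective measurements in dimension $O(\log m)$, a pure state $\rho$, and a step $k$ such that*
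$$\mathrm{Accept}_w(k)\le\frac{C}{\kappa(m,L)}\qquad\text{and}\qquad\|\rho-\rho_w^{(k)}\|_1\ge2-\frac{C}{\kappa(m,L)}.$$

A single measurement already forces $K\geq1$, so the two theorems determine the trade-off.

**Corollary 3.** *For $m^{1+\eta}\le L\le2^m$, the least $K$ for which a complete $K$-gentle order of length at most $L$ exists is $\Theta_\eta(\kappa(m,L))$. It is $\Theta(\log m)$ when $L=m^c$ with $c>1$ fixed. It is bounded exactly when $L=2^{m^{\Omega(1)}}$.*

Quantum OR does not require gentleness at every step, and it can be derandomized far more cheaply. We say that an order *accepts* if one of its measurements does.

**Theorem 4** (A Fixed Order Solves Quantum OR). *There is an explicit order that uses each measurement at most $r=2^{O(\sqrt{\log m})}$ times and whose accepting probability satisfies*
$$\tfrac14\max_i\mathrm{Tr}[M_i\rho]\ \le\ p_{\rm accept}\ \le\ 4r\sum_i\mathrm{Tr}[M_i\rho]$$
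*for all states and all two-outcome measurements.*

The random test of [2] makes $m$ measurements and accepts with probability at most $2\sum_i\mathrm{Tr}[M_i\rho]$. A fixed order must lose an unbounded factor on both counts.

**Theorem 5** (Quantum OR Needs Randomness or Repetition). *Let $m$ be sufficiently large and $r=\lfloor\frac12\sqrt{\log m/\log\log m}\rfloor$. Suppose an order accepts with probability at least $1/\log m$ on every projective instance in which some $\mathrm{Tr}[M_i\rho]=1$. Then it has length at least $rm/2$. Moreover, on some projective instance it accepts with probability greater than $r\sum_i\mathrm{Tr}[M_i\rho]$.*

Unlike Corollary 3, Theorems 4 and 5 leave a gap, which we do not close.

### 1.2 Techniques

The upper bounds start from a standard fact: a palindromic product of positive contractions is positive, so it acts as a single measurement. Prefixes are the difficulty, since they stop partway through a palindrome. For the ruler order we compare the unfinished part with earlier blocks whose losses decay geometrically. We then substitute palindromes into palindromes, much as in Bennett's recursion for reversible computation [3].

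The lower bound rests on a counting observation. The number of times a letter has been used can double at most $\log L$ times. An averaging argument then finds $\Omega(\kappa)$ letters, each used mostly before the next one first appears. We make each of these letters a weak measurement, strong enough to move the state during its own interval and too weak to detect the later drift. Weakening a projection by alternating it with a nearby one is an idea from [9, 10, 11].

For Theorem 5 the state must survive the entire order. We restrict to letters on which the order is a short sequence of permutations, and then fold it into a walk on a tree along which the state can travel.

## 2 Notation and Preliminaries

Hilbert spaces are finite dimensional, and $\log$ has base two. A two-outcome measurement is an operator $0\le M\le1$. Its rejecting outcome applies the positive contraction $T=\sqrt{1-M}$.

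Given positive contractions $T_i$, the *run* of a word $w$ on a vector $x_0$ is the sequence $x_t=T_{w_t}x_{t-1}$. The *loss* of the block of steps $s+1,\ldots,t$ is $\|x_s\|^2-\|x_t\|^2$. Losses are nonnegative and add over consecutive blocks. If $x_0$ purifies $\rho$, the loss of the first $k$ steps is $\mathrm{Accept}_w(k)$.

A word is *reduced* if adjacent letters differ. Repeating a projective measurement immediately after it rejects has no effect, so in lower bounds we may assume words are reduced.

**Definition 6.** A word is *$K$-stable* if every run, for every choice of positive contractions, satisfies
$$\|x_k-x_0\|^2\le K\left(\|x_0\|^2-\|x_k\|^2\right)\quad\text{for all }k.$$

A $K$-stable word is $K$-gentle, even for non-projective measurements. To see this, let $x_0$ purify $\rho$. The trace norm distance between the pure states defined by $x_0$ and $x_k$ is twice the distance from $x_0$ to the line through $x_k$. It is therefore at most $2\|x_k-x_0\|$, and tracing out the purifying system cannot increase it.

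Deleting all occurrences of a letter preserves stability, since it amounts to setting $T_i=1$. It also preserves palindromes.

## 3 Gentle Fixed Orders

In this section we prove Theorem 1.

### 3.1 Technical Lemmas

**Lemma 7.** *A block that is a concatenation of $n$ palindromes and has loss $\epsilon$ moves the vector by at most $\sqrt{n\epsilon}$.*

*Proof.* The operator $Q$ of a palindrome has the form $A^\dagger A$ or $A^\dagger T_iA$, with $A$ a contraction. Hence $0\le Q\le1$ and $(1-Q)^2\le1-Q^2$. This is the case $n=1$. The triangle inequality and Cauchy–Schwarz give the general case. ∎

In particular, every word of length $n$ is $n$-stable.

**Lemma 8.** *Replacing each letter of a $K$-stable word by a $K'$-stable palindrome, depending only on that letter, gives a $(K+K')$-stable word. If the outer word is a palindrome, so is the result.*

*Proof.* A prefix of the new word consists of complete palindromes, with total loss $\epsilon_1$, followed by a prefix of one more, with loss $\epsilon_2$. Each complete palindrome is a positive contraction, so stability of the outer word applies to the first part. The total displacement is at most
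$$\sqrt{K\epsilon_1}+\sqrt{K'\epsilon_2}\le\sqrt{(K+K')(\epsilon_1+\epsilon_2)}.$$
The last claim follows by reversing the word. ∎

Given a palindrome $u$ on $B$ letters, put $u^{[1]}=u$. Obtain $u^{[h+1]}$ by replacing the letters of $u$ with copies of $u^{[h]}$ on $B$ disjoint alphabets. If $u$ is $K$-stable, then $u^{[h]}$ is an $hK$-stable palindrome on $B^h$ letters, of length $|u|^h$. We let $u^{[0]}$ be a single letter.

### 3.2 The Ruler Order

Let $Z_0$ be the empty word and $Z_j=Z_{j-1}\,j\,Z_{j-1}$. These are the Zimin words [15], and $Z_m$ is the ruler order on $m$ letters.

**Lemma 9.** *Every $Z_m$ is $123$-stable.*

*Proof.* Let $U_j=Z_{j-1}\,j$, and let $V_j$ be its operator. Since $Z_j=U_jZ_{j-1}$, every nonempty prefix of $Z_m$ has the form
$$U_J\,U_{J-1}^{\,b_{J-1}}\cdots U_1^{\,b_1},\qquad b_j\in\{0,1\}.$$
Consider a run of this prefix, with loss $\epsilon$ and final vector $x_k$.

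The initial block $U_J$ begins with a copy of $Z_{J-1}$. That copy contains two disjoint copies of $Z_{J-2}$, and we choose the one with smaller loss. Continuing in this way gives nested copies of $Z_{J-1},\ldots,Z_0$, where the copy of $Z_j$ has loss at most $\epsilon_j=2^{j-J+1}\epsilon$.

Let $y_j$ be the vector at the start of the chosen copy of $Z_j$. Then
$$y_{J-1}=x_0,\qquad y_{j-1}\in\{y_j,\,V_jy_j\},\qquad\|V_jy_j-y_j\|\le\sqrt{2\epsilon_j}.$$
The inequality follows from Lemma 7, because $Z_j$ begins with $U_j$, a concatenation of two palindromes.

Now follow the rest of the prefix. Put $z_{J-1}=V_Jx_0$ and $z_{j-1}=V_j^{b_j}z_j$, so that $z_0=x_k$. Since $V_j$ is a contraction,
$$\|z_{j-1}-y_{j-1}\|\le\|z_j-y_j\|+\sqrt{2\epsilon_j}.$$
We also have $\|y_{j-1}-y_j\|\le\sqrt{2\epsilon_j}$, and Lemma 7 gives $\|z_{J-1}-y_{J-1}\|\le\sqrt{2\epsilon}$. Therefore
$$\|x_k-x_0\|\le\|z_0-y_0\|+\|y_0-x_0\|\le\sqrt{2\epsilon}+2\sum_{j=1}^{J-1}\sqrt{2\epsilon_j}\le(5+2\sqrt2)\sqrt{2\epsilon}.$$
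Finally, $2(5+2\sqrt2)^2<123$. ∎

### 3.3 Shorter Orders

*Proof (Theorem 1).* Part (a) is Lemma 9. For part (b), write $\lambda=\log L/\log m$, so that $\kappa=\log m/\log(2\lambda)$. In both cases below we delete surplus letters to leave exactly $m$.

Suppose $\lambda\geq4$. Take $B=\lfloor\lambda/2\rfloor$ and $h=\lceil\log m/\log B\rceil$. Since $2\le B\le m$, we have $h\le2\log m/\log B$. The word $Z_B^{[h]}$ is $123h$-stable and has length at most
$$2^{Bh}\le2^{2B\log m}\le L.$$
Moreover $2\lambda\le4B+4\le B^4$, so $h\le8\kappa$.

Suppose instead that $1+\eta\le\lambda<4$. Take $B=\lceil2^{1/\eta}\rceil$, define $h$ as before, and let
$$u_B=1,2,\ldots,B,\ldots,2,1.$$
This palindrome is $(2B-1)$-stable. Concatenate $B$ copies of $u_B^{[h-1]}$ on disjoint alphabets. Each letter occurs at most $2^{h-1}\le m^\eta$ times, so the length is at most $L$. By Lemma 8 the word is $2Bh$-stable, and $2Bh=O_\eta(\log m)=O_\eta(\kappa)$. ∎

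These orders can introduce their letters in the sequence $1,2,\ldots,m$. They can therefore be run while the measurements arrive one at a time, provided earlier measurements remain available.

## 4 Anti-Zeno Instances for Every Order

In this section we prove Theorem 2. We first locate a pattern in an arbitrary order, and then build measurements that exploit it.

### 4.1 Letters That Fade

**Lemma 10.** *Let $w$ be a complete order of length at most $L$, with $\kappa=\kappa(m,L)\geq28$. For some $q$ with $\kappa/44\le q\le\log m$, there are letters $b_1,\ldots,b_q$ and consecutive intervals of positions $I_1,\ldots,I_q$ with the following properties. The interval $I_i$ begins at the first occurrence of $b_i$. If $N_{ij}$ counts the occurrences of $b_i$ in $I_j$, then*
$$\sum_{j>i}(j-i)^2N_{ij}\le3N_{ii}\qquad\text{for every }i.\tag{1}$$

*Proof.* Number the letters by first appearance. For $a<b$, let $N_a(b)$ count the occurrences of $a$ before the first $b$. For $a<m$ and $s\geq1$, put
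$$\phi_a(s)=\ln N_a(\min(a+s,m)).$$
This function is nondecreasing and takes values in $[0,\ln L]$.

With $\lambda=\log L/\log m\geq1$, set
$$\Lambda=\lceil(32\lambda)^2\rceil,\qquad n=\left\lfloor\frac{\log(m/8)}{\log\Lambda}\right\rfloor.$$
We have $\log\Lambda\le11\log(2\lambda)$, so $\kappa\geq28$ implies $\log m\geq2\log\Lambda+6$. Using also $\log\Lambda\le\sqrt\Lambda$, we get
$$n\geq\frac{\log m}{2\log\Lambda}\geq\frac\kappa{22},\qquad\Lambda n\geq\frac{\sqrt\Lambda}{2}\log m\geq16\ln L.\tag{2}$$

Choose an integer $z$ uniformly from $(m/2,m]$. For each $i\in[n]$, independently choose an integer $s_i$ uniformly from $(\Lambda^i,2\Lambda^i]$, and let $a_i=z-s_i$. Then $1\le a_n<\cdots<a_1<z$. For $j<i$, define
$$\Delta_{ij}=\ln\frac{N_{a_i}(z)}{N_{a_i}(a_j)}\ \le\ \phi_{a_i}(s_i)-\phi_{a_i}(s_i-2\Lambda^j).$$

The pair $(a_i,s_i)$ determines $z$, so it takes each value with probability at most $2/(m\Lambda^i)$. For fixed $a$, consider the sum of $\phi_a(s)-\phi_a(s-2\Lambda^j)$ over $s\in(\Lambda^i,2\Lambda^i]$. It counts each unit increment of $\phi_a$ at most $2\Lambda^j$ times, and all its arguments lie in $[2\Lambda^{i-1},2\Lambda^i]$. Hence
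$$\mathbb E\,\Delta_{ij}\le\frac{4\Lambda^{j-i}}m\sum_{a<m}\left(\phi_a(2\Lambda^i)-\phi_a(2\Lambda^{i-1})\right).$$
The differences on the right telescope in $i$. Since $\sum_{d\geq1}d^2\Lambda^{-d}\le2/\Lambda$, equation (2) gives
$$\mathbb E\sum_{i=1}^n\sum_{j<i}(i-j)^2\Delta_{ij}\le\frac{8\ln L}\Lambda\le\frac n2.$$
So for some outcome, at least $n/2$ indices $i$ satisfy $\sum_{j<i}(i-j)^2\Delta_{ij}\le1$.

Let $b_1<\cdots<b_q$ be the corresponding letters $a_i$, and put $b_{q+1}=z$. Let $I_i$ run from the first $b_i$ to just before the first $b_{i+1}$. Discarding indices can only shrink the gaps between the remaining ones. Thus $D_{ij}=\ln(N_{b_i}(z)/N_{b_i}(b_j))$ satisfies
$$\sum_{i<j\le q}(j-i)^2D_{ij}\le1.$$
In particular $D_{i,i+1}\le1$, which gives $N_{b_i}(z)\le3N_{ii}$. For $j>i$ we conclude that
$$N_{ij}\le N_{b_i}(z)-N_{b_i}(b_j)=N_{b_i}(z)(1-e^{-D_{ij}})\le3N_{ii}D_{ij}.$$
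Summing proves (1). ∎

### 4.2 Steering with Weak Measurements

The next lemma lets us analyze a convenient path in place of the true run. It is a version of Gao's quantum union bound [6] in which the reference vector is allowed to move.

**Lemma 11.** *Let $x_0,\ldots,x_k$ be a run of projective measurements. Suppose $y_0=x_0$, each $y_t-y_{t-1}$ lies in the range of $M_{w_t}$, and*
$$\sum_t\|M_{w_t}y_t\|^2\le A,\qquad\sum_t\|M_{w_t}y_{t-1}\|^2\le A.$$
*Then $\|y_k-x_k\|^2\le A$, and the run has loss at most $4A$.*

*Proof.* Put $e_t=y_t-x_t$. The range condition gives $e_t=(1-M_{w_t})e_{t-1}+M_{w_t}y_t$, a sum of two orthogonal vectors. Taking squared norms and telescoping,
$$\|e_k\|^2+\sum_t\|M_{w_t}e_{t-1}\|^2=\sum_t\|M_{w_t}y_t\|^2\le A.$$
The loss equals $\sum_t\|M_{w_t}(y_{t-1}-e_{t-1})\|^2$, which is at most $2A+2A$. ∎

*Proof (Theorem 2).* We may assume that $w$ is reduced. By enlarging $C$, we may also assume that $\kappa$ is large enough for Lemma 10 to give $q\geq280$. Let $k$ be the last position of $I_q$.

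*The measurements.* Work in $\mathbb C^2\oplus\mathbb C^q$. In the first summand, inscribe a path in a quarter circle, with vertices
$$c_i=\left(\cos\frac{\pi i}{2q},\ \sin\frac{\pi i}{2q}\right),\qquad0\le i\le q.$$
Write its $i$th chord as $c_i-c_{i-1}=\delta g_i$, where $g_i$ is a unit vector and $\delta\le\pi/(2q)$. Let $f_1,\ldots,f_q$ be an orthonormal basis of the second summand, and let $F$ project onto that summand. Define
$$\nu_i=\frac1{N_{ii}},\qquad u_i=\sqrt{\nu_i}\,g_i+\sqrt{1-\nu_i}\,f_i,\qquad M_{b_i}=u_iu_i^\dagger+F-f_if_i^\dagger.$$
For every other letter $a$, put $M_a=F$. All of these are projectors. The initial state is $c_0$.

*The reference path.* Write $y_t=p_t+\alpha_t$, with $p_t\in\mathbb C^2$ and $\alpha_t\in\mathbb C^q$, and start at $y_0=c_0$. Set
$$y_t=\begin{cases}p_{t-1}+\delta\sqrt{\nu_i}\,u_i&\text{if }t\in I_i\text{ and }w_t=b_i,\\ p_{t-1}&\text{otherwise.}\end{cases}$$

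If $\alpha_{t-1}\neq0$, then it is a multiple of some $f_i$ with $w_{t-1}=b_i$. Since $w$ is reduced, $w_t\neq b_i$, so $f_i$ lies in the range of $M_{w_t}$. This verifies the range condition of Lemma 11.

Each step of the first kind advances $p_t$ by $\delta g_i/N_{ii}$. Thus $p_t$ traverses the $i$th chord during $I_i$, and $p_k=c_q$.

*The cost.* First,
$$\sum_t\|\alpha_t\|^2\le\sum_iN_{ii}\delta^2\nu_i=q\delta^2.$$
For $p\in\mathbb C^2$ we have $\|M_{b_i}p\|^2=\nu_i|\langle g_i,p\rangle|^2$, and $M_ap=0$ for the other letters. The midpoint of the $i$th chord is orthogonal to $g_i$. Hence every point $p$ of the $j$th chord, $j\geq i$, satisfies $|\langle g_i,p\rangle|\le(j-i+\frac12)\delta$. The letter $b_i$ does not occur before $I_i$, so (1) gives
$$\sum_t\|M_{w_t}p_t\|^2\le\delta^2\sum_i\left(\frac14+\frac94\sum_{j>i}(j-i)^2\frac{N_{ij}}{N_{ii}}\right)\le7q\delta^2.$$
The same bound holds with $p_{t-1}$ in place of $p_t$. Lemma 11 therefore applies with $A=(1+\sqrt7)^2q\delta^2\le35/q$.

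We obtain $\mathrm{Accept}_w(k)\le140/q\le1/2$. Since $y_k\perp c_0$, we also have $|\langle c_0,x_k\rangle|^2\le35/q$. The normalized final state has squared overlap at most $70/q$ with $c_0$, so
$$\|\rho-\rho_w^{(k)}\|_1\geq2\sqrt{1-70/q}\geq2-140/q.$$
The theorem follows from $\kappa/44\le q\le\log m$. ∎

## 5 Algorithms for Quantum OR

### 5.1 Repeated Palindromes

Let $h=\lceil\sqrt{\log m}\rceil$, $B=2^h$ and $N=2Bh$. Let $v$ be the palindrome $u_B^{[h]}$, with $u_B$ as in Section 3.3, restricted to $m$ letters. It is $(N-1)$-stable and uses each letter at most $2^h$ times.

> **Algorithm 1. Fixed Order Quantum OR**
>
> **Input:** Black boxes for $M_1,\ldots,M_m$ and one copy of $\rho$.
>
> **Output:** ACCEPT or REJECT.
>
> 1. Repeat $N$ times: apply the measurements in the order $v$, returning ACCEPT as soon as one accepts.
> 2. Return REJECT.

*Proof (Theorem 4).* Each measurement is used at most $r=2^hN=2h4^h$ times. Consider the run on a purification $\psi$ of $\rho$, and let $\epsilon=p_{\rm accept}$ be its loss.

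We first prove the upper bound, by the usual union bound argument. Let $x$ be the final vector. Since $0\le1-T_i\le M_i$, Cauchy–Schwarz gives
$$\frac\epsilon2\le1-\|x\|\le|\langle\psi,\psi-x\rangle|\le\sum_t|\langle\psi,(1-T_{w_t})x_{t-1}\rangle|\le\sqrt{\epsilon\sum_t\mathrm{Tr}[M_{w_t}\rho]}.$$
Hence $\epsilon\le4r\sum_i\mathrm{Tr}[M_i\rho]$.

We now prove the lower bound. Some repetition of $v$ has loss at most $\epsilon/N$. Let $y$ be the vector at its start. Every power of $v$ is a palindrome, so $\|y-\psi\|\le\sqrt\epsilon$.

Fix $i$, and let $y'$ be the vector just before an occurrence of $i$ in this repetition. Let $\epsilon_1$ be the loss from $y$ to $y'$, and let $\epsilon_2=\|\sqrt{M_i}\,y'\|^2$ be the loss of the next step. Then $\epsilon_1+\epsilon_2\le\epsilon/N$, so
$$\sqrt{\mathrm{Tr}[M_i\rho]}\le\|\psi-y\|+\|y-y'\|+\sqrt{\epsilon_2}\le\sqrt\epsilon+\sqrt{(N-1)\epsilon_1}+\sqrt{\epsilon_2}\le2\sqrt\epsilon.\qquad∎$$

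### 5.2 Limitations of Fixed Orders

To *restrict* a word to a set of letters is to delete all other letters. An instance achieves this by setting their measurements to zero. Our first step is in the spirit of Ramsey theorems for ordered matchings [4].

**Lemma 12.** *Suppose at least $(4rN)^r$ letters each occur between $1$ and $r$ times in $w$. Then the restriction of $w$ to some $N$ of them is, up to immediate repetitions, a concatenation of at most $r$ permutations of those letters.*

*Proof.* We maintain a set $\mathcal A$ of these letters and a partition of the positions into intervals, each containing every letter of $\mathcal A$. Initially there is one interval, and there can never be more than $r$.

A letter *crosses* a cut of an interval if it occurs on both sides of the cut within that interval. While some cut is crossed by at least $|\mathcal A|/(4rN)$ letters, make the cut and keep only those letters. This happens at most $r-1$ times, so we finish with $|\mathcal A|\geq4rN$.

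Call the stretch from a letter's first to its last occurrence in an interval its *span*. Join two letters by an edge if their spans meet in some interval. In that case one of them crosses the cut just before the other's first occurrence there. There are at most $r|\mathcal A|$ such cuts, so the graph has at most $|\mathcal A|^2/(4N)$ edges. By Turán's theorem it has an independent set of size at least
$$\frac{|\mathcal A|}{1+|\mathcal A|/(2N)}\geq N.$$
On this set, each interval reads as a permutation with immediate repetitions. ∎

A *labelled tree* on $\mathcal A$ is a tree with a permutation of $\mathcal A$ written along each edge. A walk *spells* a word by reading each edge in the direction of travel. The tree is *$n$-separated* if, whenever two edges meet at a vertex, their first $n$ letters read from that vertex are disjoint. We obtain such a tree using the folding operation of Stallings [13].

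**Lemma 13.** *Let $w$ be a concatenation of at most $r$ permutations of $(4r^2n)^r$ letters. Its restriction to some set of at least $2r^2n$ letters is spelled by a walk on an $n$-separated tree with at most $r$ edges.*

*Proof.* Begin with a path having one edge for each permutation. Given the current tree and alphabet $\mathcal A$, repeatedly delete a letter that lies among the first $n$ remaining letters of two edges at a common vertex. Charge the letter to that pair of edges. If the deletions stop with at least $|\mathcal A|/2$ letters left, the tree is $n$-separated on those letters and we finish.

Otherwise some pair of edges is charged at least $|\mathcal A|/r^2$ letters. Keep the earliest deleted of these. When it was deleted all the others were present, so at most $2(n-1)$ of them precede it on one edge or the other. Discard those, and repeat with the rest. This keeps at least $|\mathcal A|/(2r^2n)$ letters, which appear in the same order on both edges.

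Replace $\mathcal A$ by the kept letters and identify the two edges. The result is a tree with one edge fewer, and the image of the walk spells the restricted word. There are at most $r-1$ such folds. Hence $|\mathcal A|\geq4r^2n$ in the final round, and at least half of these letters survive. ∎

**Lemma 14.** *Let $n\geq2$. Suppose at least $(16r^3n)^{r^2}$ letters each occur between $1$ and $r$ times in $w$. Then there is a projective instance with some $\mathrm{Tr}[M_a\rho]=1$ on which $w$ accepts with probability at most $5r/(n-1)$.*

*Proof.* Apply Lemma 12 with $N=(4r^2n)^r$, and then Lemma 13. Let $\mathcal A$ be the resulting alphabet, and set the other measurements to zero.

Take orthonormal vectors $f_v$ and $f_e$ indexed by the vertices and edges of the tree, and put $\theta=\pi/(2(n-1))$. For an edge $e$ and a letter $a\in\mathcal A$, define
$$\phi_{e,a}=\cos((j-1)\theta)\,f_v+\sin((j-1)\theta)\,f_e$$
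if $a$ is the $j$th letter of $e$ from its endpoint $v$, with $j\le n$. Otherwise put $\phi_{e,a}=f_e$. This is unambiguous because $|\mathcal A|\geq2n$. By separation, the vectors $\phi_{e,a}$ for fixed $a$ are orthonormal. Let $1-M_a$ project onto their span.

Suppose $a$ and $b$ are adjacent on $e$. If $\phi_{e,a}$ has an $f_v$ component, then $a$ is among the first $n-1$ letters of $e$ from $v$, so $b$ is among the first $n$. Separation then shows that $\phi_{e',b}\perp\phi_{e,a}$ for every $e'\neq e$. Thus
$$(1-M_b)\phi_{e,a}=\langle\phi_{e,b},\phi_{e,a}\rangle\,\phi_{e,b}.$$
It follows that reading an edge from $v$ to $v'$ maps $f_v$ to $(\cos\theta)^{2(n-1)}f_{v'}$.

Let the initial state be $f_{v_0}$, where $v_0$ is the start of the walk. The walk has at most $r$ steps, so the accepting probability is at most
$$2(n-1)r\sin^2\theta\le\frac{5r}{n-1}.$$
Since $|\mathcal A|>rn$, some letter $a$ is not among the first $n$ letters of any edge from $v_0$. For this letter, $M_af_{v_0}=f_{v_0}$. ∎

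*Proof (Theorem 5).* The order must be complete, and we may assume it is reduced. Take $n=\lceil5r\log m\rceil+2$, so that $5r/(n-1)<1/\log m$. For large $m$ we have $16r^3n\le7\log^3m$, and hence
$$(16r^3n)^{r^2}\le m^{3/4+o(1)}\le m/2.$$
By Lemma 14, more than half of the letters occur more than $r$ times. This proves the length bound.

Let $a$ be one such letter. On a qubit in state $|0\rangle$, let $M_a$ project onto $\sqrt\nu\,|0\rangle+\sqrt{1-\nu}\,|1\rangle$, and let every other measurement project onto $|1\rangle$. Then $\sum_i\mathrm{Tr}[M_i\rho]=\nu$. If nothing has yet accepted, the state just before each occurrence of $a$ is $|0\rangle$. The order therefore accepts with probability at least $1-(1-\nu)^{r+1}$, which exceeds $r\nu$ for small $\nu$. ∎

The same bound applies to tests that toss only a few coins.

**Corollary 15.** *Suppose a test samples an order of length $O(m)$ and accepts with probability at least a constant $c>0$ whenever some $\mathrm{Tr}[M_i\rho]=1$. Then it uses at least $(\frac12-o(1))\log\log m$ random bits in the worst case.*

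*Proof.* Let $w^{(1)},\ldots,w^{(S)}$ be the possible orders. Follow each by its reversal, and concatenate these $S$ palindromes into one order $W$. In a run of $W$, let their losses be $\epsilon_1,\ldots,\epsilon_S$.

If $T$ is the operator of $w^{(j)}$, the square root of its loss on $x$ is $\|(1-T^\dagger T)^{1/2}x\|$, which is $1$-Lipschitz in $x$. By Lemma 7, the probability that $w^{(j)}$ accepts the initial state is therefore at most
$$\Big(\sum_{i\le j}\sqrt{\epsilon_i}\Big)^2\le S\sum_i\epsilon_i.$$
So $W$ accepts with probability at least $c/S$ whenever some $\mathrm{Tr}[M_i\rho]=1$. Either $S>c\log m$, or Theorem 5 applies to $W$, whose length is $O(Sm)$. In both cases $S=\Omega(\sqrt{\log m/\log\log m})$. ∎

## 6 Open Problems

1. The overhead of the best fixed order for Quantum OR lies between $\Omega(\sqrt{\log m/\log\log m})$ and $2^{O(\sqrt{\log m})}$. Is it polylogarithmic?

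2. Theorem 2 holds at every length, but the matching construction needs $L\geq m^{1+\eta}$. Can an order of length $m\,\mathrm{polylog}(m)$ be $\mathrm{polylog}(m)$-gentle?

3. How many random bits are needed for an averaged gentle measurement lemma with constant $K$ and polynomial length? Corollary 3 shows that zero bits do not suffice.
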